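# Generalized Sign Tests: Sharp Efficiency Bounds via the Geometry of Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Sen (2023) used optimal transport to define distribution-free signs with values in a compact group $\mathcal G\subset \mathrm O(p)$. They bounded the efficiency of the resulting sign test, relative to Hotelling's $T^2$, in one case: it is at least $1/3$ under sign symmetry if every marginal has its mode at zero. We find the best possible bound for every $\mathcal G$ that fixes no nonzero vector, over all $\mathcal G$-symmetric densities with finite variance and Fisher information. Efficiency is averaged over the direction of the shift, the data are standardized, and we optimize over reference distributions whose symmetrization has a density. The answer is an isoperimetric constant of the convex hulls of the orbits of $\mathcal G$. It equals $1/(3p)$, $1/3$ and $p/(p+2)$ for central, sign and spherical symmetry. In the last two cases explicit reference distributions attain it in every direction, with no unimodality assumption. For irreducible groups it is, up to universal constants, the largest squared volume radius of the convex hull of an orbit in the unit sphere. A positive bound in every direction is possible exactly when some orbit spans $\mathbb R^p$.

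## 1 Introduction

Hodges and Lehmann (1956) proved two efficiency bounds relative to the $t$-test. The bound $0.864$ for the Wilcoxon signed-rank test needs no condition on the shape of the symmetric density. The bound $1/3$ for the sign test needs a mode at the origin, since the efficiency is zero if the density vanishes there.

Huang and Sen (2023) extended both tests to the hypothesis of *$\mathcal G$-symmetry*,
$$\mathrm H_0:\ X\overset d=QX\quad\text{for all }Q\in\mathcal G .$$
They match the observations to reference points by optimal transport (OT). The sign of an observation is the element of $\mathcal G$ that moves its reference point closest to it. Their main examples are:

- (a) *central symmetry*, with $\mathcal G=\{\pm I\}$;
- (b) *sign symmetry*, with $\mathcal G$ the diagonal orthogonal matrices;
- (c) *spherical symmetry*, with $\mathcal G=\mathrm O(p)$.

After proving efficiency bounds for their signed-rank test, they ask whether their sign test has similar ones. Their Theorem 3.8 gives $1/3$ in case (b) under a mode condition, and they remark that for other symmetries there is in general no bound.

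We answer this question with matching upper and lower bounds. Our starting point is that the signed-ranks depend only on the orbits of the reference points, whereas the signs also depend on which point of each orbit is used. Assumption 1 of Huang and Sen confines the reference distribution to one point per orbit. We let it spread along the orbits. This leaves the null distribution of the signs unchanged and removes the need for unimodality.

Assume that $\mathcal G$ fixes no nonzero vector and that the density has finite variance and Fisher information. Consider reference distributions whose symmetrization has a density. Our main results are as follows.

1. **Information.** The signs are locally asymptotically normal. Their information matrix is the covariance matrix of the uniform distribution on a single orbit (Theorem 2.1).
2. **The optimal bound.** For standardized data, the best worst-case efficiency, averaged over directions, is the isoperimetric constant $\omega(\mathcal G)$ in (3.2). The upper bound also applies, at every sample size, to the Fisher information of any equivariant notion of sign (Theorem 3.1).
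3. **Its value.** It is $1/(3p)$, $1/3$ and $p/(p+2)$ in cases (a), (b) and (c), and no group exceeds $p/(p+2)$. For irreducible groups it is comparable to a squared volume radius. For signed permutations it tends to $1$ as $p\to\infty$ (Theorem 3.2).
4. **Explicit tests.** In cases (b) and (c) the bound is attained in every direction, without standardization (Theorem 3.3).
5. **Every direction.** After standardization, a positive bound in all directions is possible if and only if some orbit spans $\mathbb R^p$ (Theorem 3.4).

### 1.1 Literature Review

**Efficiency of signs.** The bound $1/3$ of Huang and Sen rests on Bickel (1965). At a spherical density with $p\ge2$, the spatial sign test has efficiency $(1-1/p)^2\,\mathbb E\|X\|^2(\mathbb E\|X\|^{-1})^2$ (Möttönen, Oja and Tienari, 1997). The infimum of this expression is $(1-1/p)^2$, which is below $p/(p+2)$. In the plane the two numbers are $1/4$ and $1/2$.

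**Efficiency of ranks.** Hallin and Paindaveine (2002) obtained Hodges–Lehmann and Chernoff–Savage bounds under ellipticity. Deb, Bhattacharya and Sen (2021) studied such bounds for OT ranks over special families. Ding, Jiang, Li and Xue (2026) give a bound for OT rank regression that is uniform over noise distributions. These procedures use vector-valued ranks, while ours retain only an element of $\mathcal G$ per observation.

**Ideas used here.** Rank statistics with binomial null distributions appear in Noether (1973). Spreading the reference along orbits is a form of dithering, as in one-bit estimation (Kar, Chen and Varshney, 2012). Barnes, Han and Özgür (2020) bound the Fisher information of quantized samples, and the logarithmic bound in Theorem 3.2 is of their type. Expected support functions of orbits occur, for another purpose, in Ercan (2026, Theorem 22.1). Building a procedure from a least favorable density follows Huber (1964). Lemma B.2 is a matrix version of the argument of Gastwirth and Wolff (1968).

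### 1.2 Organization of the Paper

Section 2 defines the signs and finds their limit experiment. Section 3 contains the efficiency bounds. Proofs are in Appendix A and use three lemmas from Appendix B.

## 2 Generalized Signs and Their Information

### 2.1 Preliminaries

Throughout, $\mathcal G$ is a compact subgroup of $\mathrm O(p)$ and $S$ is uniform on $\mathcal G$. We assume $\mathbb ES=0$, which means that $\mathcal G$ fixes no nonzero vector. The group is *irreducible* if its only invariant subspaces are $\{0\}$ and $\mathbb R^p$. In that case every symmetric matrix commuting with $\mathcal G$ is scalar. For $w\in\mathbb R^p$ put
$$P_w=\operatorname{conv}(\mathcal Gw),\qquad s_w(y)=\max_{Q\in\mathcal G}y^\top Qw,\qquad C_w=\mathbb E[Sww^\top S^\top].$$
The matrix $C_w$ commutes with $\mathcal G$. Its trace is $\|w\|^2$ and its range is the span of $\mathcal Gw$.

Let $\mathcal F$ be the class of $\mathcal G$-symmetric densities with finite covariance matrix $\Sigma_f$ and with $\sqrt f\in H^1(\mathbb R^p)$. Let $\mathcal F_1=\{f\in\mathcal F:\Sigma_f=I\}$. We use a version of the score $\rho_f=-\nabla f/f$ that satisfies $\rho_f(Qx)=Q\rho_f(x)$, obtained by averaging over $\mathcal G$. The observations $X_1,\dots,X_n$ are i.i.d. with density $f(\cdot-\theta)$, where $f\in\mathcal F$. Expectations refer to $\theta=0$.

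**Definition 2.1 (Sign rule).** A *sign rule* is a measurable, possibly randomized map from $(x_i)_{i\le n}$ to $(S_i)_{i\le n}\in\mathcal G^n$ with the following property. For all $Q_i\in\mathcal G$ and permutations $\pi$, its output at $(Q_ix_{\pi(i)})_i$ has the law of $(Q_iS_{\pi(i)})_i$.

The next result is proved in Appendix A.1.

**Proposition 2.1 (Information in finite samples).** *For every sign rule and $f\in\mathcal F$, the signs are i.i.d. uniform under $\theta=0$ and independent of $(S_i^\top X_i)_{i\le n}$. Their Fisher information at $\theta=0$ is $nC_{v_n(f)}$, where $v_n(f)=\mathbb E[S_1^\top\rho_f(X_1)]$.*

### 2.2 Signs via Optimal Transport

Let $H\sim\nu$ be independent of $S$, and let $\lambda$ be the law of $Y=SH$. We call the reference distribution $\nu$ *admissible* if its symmetrization $\lambda$ has a Lebesgue density. All the choices recommended by Huang and Sen are admissible.

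Take points $h_1,\dots,h_n$, possibly depending on $n$, whose empirical distribution converges weakly to $\nu$. The signs $S_i$ and ranks $R_i=h_{\sigma(i)}$ are given by a minimizer of
$$\sum_{i=1}^n\|A_nX_i-S_ih_{\sigma(i)}\|^2\quad\text{over }S_i\in\mathcal G\text{ and permutations }\sigma. \tag{2.1}$$
The *raw* signs are those of Huang and Sen and have $A_n=I$. The *standardized* signs have $A_n=(n^{-1}\sum_iC_{X_i})^{-1/2}$, with $A_n=I$ if the sum is singular. This matrix commutes with $\mathcal G$ and depends only on the orbits of the data. For irreducible groups it is scalar, so the two kinds of signs coincide.

Ties are broken equivariantly: the transformation in Definition 2.1 must change the law of $(S_i,R_i)_i$ into that of $(Q_iS_{\pi(i)},R_{\pi(i)})_i$. For example, one may randomly permute and rotate the data, select any minimizer measurably, and undo the transformation. Both kinds of signs are then sign rules.

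Put $T_n=n^{-1/2}\sum_iS_i$. Huang and Sen reject for large $\|T_n\|_F^2$. We also consider, for a fixed unit vector $w$, the exactly distribution-free statistic
$$(T_nw)^\top C_w^+(T_nw), \tag{2.2}$$
where $+$ denotes the pseudoinverse. Under sign symmetry with $w=p^{-1/2}(1,\dots,1)^\top$, the two statistics are equal.

### 2.3 The Population Analogues

Let $A=I$ for raw signs and $A=\Sigma_f^{-1/2}$ for standardized signs. Let $\nabla\varphi$ be the gradient of a convex function that pushes $\lambda$ to the law of $AX_1$ (see Appendix B). With $Y=SH$, define
$$X=A^{-1}\nabla\varphi(Y)\sim f,\qquad v=v(f)=\mathbb E[S^\top\rho_f(X)],\qquad M_w=\mathbb E[Swv^\top S^\top].$$
The following theorem (see Appendix A.2) describes all that the signs retain under local alternatives.

**Theorem 2.1 (Limit experiment).** *Let $\nu$ be admissible, $f\in\mathcal F$ and $\theta=\xi/\sqrt n$. Up to $o(1)$ in total variation, the law of the raw or standardized signs has density*
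$$\Gamma_n=\exp\big(\xi^\top T_nv-\tfrac12\xi^\top C_v\xi\big)$$
*with respect to their null law. Moreover $T_nw\overset d\to N(M_w\xi,C_w)$, and*
$$M_w=\mathbb E[J(Y)\rho_f(X)^\top],\qquad\text{where }J(Y)=\mathbb E[Sw\mid Y]. \tag{2.3}$$

Thus $J$ acts as a score function, although the statistic contains no scores. We can prescribe it through the reference distribution. Write $\Lambda(y)=\log\mathbb Ee^{y^\top Sw}$.

**Proposition 2.2 (Spreading along orbits).** *Let $\lambda$ be a $\mathcal G$-symmetric law with a density, and let $\tau:\mathbb R^p\to\mathbb R^p$ be Borel with $\tau(Qy)=Q\tau(y)$. Then*
$$\nu(dh)=\exp\{\tau(h)^\top w-\Lambda(\tau(h))\}\,\lambda(dh)$$
*is admissible, has symmetrization $\lambda$, and gives $J=\nabla\Lambda\circ\tau$.*

The proof is in Appendix A.1.

## 3 Efficiency of Generalized Sign Tests

Hotelling's test has noncentrality parameter $\xi^\top\Sigma_f^{-1}\xi$. We therefore define
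$$e(\nu,f,\xi)=\frac{\xi^\top C_v\xi}{\xi^\top\Sigma_f^{-1}\xi},\qquad e_w(\nu,f,\xi)=\frac{\xi^\top M_w^\top C_w^+M_w\xi}{\xi^\top\Sigma_f^{-1}\xi}.$$
By Theorem 2.1, $e$ measures the information available to any test based on the signs. The ratio $e_w$ belongs to the test (2.2). When $C_w$ is invertible, that test has $p$ degrees of freedom and $e_w$ is its Pitman efficiency relative to Hotelling's test. The covariance matrix of $(Sw,Sv)$ is positive semidefinite, so $e_w\le e$.

Let $\bar e$ and $\bar e_w$ denote the averages over $\xi=\Sigma_f^{1/2}z$, with $z$ uniform on the unit sphere. For irreducible groups neither efficiency depends on $\xi$, so averaging has no effect.

For standardized signs, replacing $(X_1,\xi)$ by $(\Sigma_f^{-1/2}X_1,\Sigma_f^{-1/2}\xi)$ changes neither efficiency. It then suffices to consider $f\in\mathcal F_1$, for which
$$\frac{(\operatorname{tr}M_w)^2}{p}\le\bar e_w\le\bar e=\frac{\|v\|^2}{p}. \tag{3.1}$$
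The first inequality is Cauchy–Schwarz, using $\operatorname{tr}C_w=1$.

### 3.1 The Optimal Lower Bound

For a unit vector $w$, define the anisotropic total variation
$$\mathrm{TV}_w(f)=\int s_w(-\nabla f)\,dx=\mathbb E\,s_w(\rho_f(X_1)).$$
The constant that governs sign tests is
$$\omega(\mathcal G)=\frac1p\sup_{\|w\|=1}t(w)^2,\qquad t(w)=\inf_{f\in\mathcal F_1}\mathrm{TV}_w(f). \tag{3.2}$$
Our main result is proved in Appendices A.3 and A.4.

**Theorem 3.1 (Sharp Hodges–Lehmann bound).** *Let $\varepsilon>0$.*

1. *There is a set $\mathcal K\subset\mathcal F_1$, the convex hull of finitely many smooth positive densities, with two properties. For every admissible $\nu$, some $f\in\mathcal K$ has $\bar e(\nu,f)\le\omega(\mathcal G)+\varepsilon$, for both raw and standardized signs. For every $n$ and every sign rule, some $f\in\mathcal K$ has $p^{-1}\operatorname{tr}C_{v_n(f)}\le\omega(\mathcal G)+\varepsilon$.*
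2. *For every unit vector $w$ there is an admissible $\nu$ whose standardized signs satisfy $\bar e_w(\nu,f)\ge t(w)^2/p-\varepsilon$ for all $f\in\mathcal F$.*

*Consequently, for standardized signs and with $\nu$ ranging over admissible references,*
$$\sup_{\nu,w}\inf_{f\in\mathcal F}\bar e_w(\nu,f)=\sup_\nu\inf_{f\in\mathcal F}\bar e(\nu,f)=\omega(\mathcal G).$$

In part 1, the least favorable density depends on the orbit used by the signs, and that orbit depends in turn on the density. A fixed point argument resolves this circularity. In part 2, the reference distribution is built from the score of a regularized least favorable density.

To evaluate $\omega(\mathcal G)$, let $\mathbb B$ be the unit ball and define the volume radii
$$r_w=(\operatorname{vol}P_w/\operatorname{vol}\mathbb B)^{1/p},\qquad r(\mathcal G)=\max_{\|w\|=1}r_w .$$

**Theorem 3.2 (Value of the bound).**

1. *For every unit vector $w$, $\ \frac p{p+2}\,r_w^2\le t(w)^2/p\le\frac p{p+2}$.*
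2. *There is a universal constant $C$ such that $\frac13r(\mathcal G)^2\le\omega(\mathcal G)\le C\,r(\mathcal G)^2$ for every $p$ and every irreducible $\mathcal G$.*
3. *For central, sign and spherical symmetry, $\omega(\mathcal G)$ equals $\frac1{3p}$, $\frac13$ and $\frac p{p+2}$ respectively.*
4. *For finite groups, $\omega(\mathcal G)\le2\log|\mathcal G|/p$. For the signed permutation groups, $\omega(\mathcal G)\to1$ as $p\to\infty$.*

See Appendix A.5 for the proof. The upper bound in part 2 uses the solution of Bourgain's slicing problem by Klartag and Lehec (2024).

**Example 3.1 (Friedman's statistic).** Let $\mathcal G$ permute $k$ treatments and act on the centered responses of a block, so that $p=k-1$. Let $w$ be the centered and normalized vector $(1,\dots,k)$. Then (2.2) is Friedman's statistic for the rankings $S_i$, with its usual null distribution. The permutohedron of $(1,\dots,k)$ has volume $k^{k-3/2}$ and squared circumradius $k(k^2-1)/12$. Hence $r_w^2\to6/(\pi e)\approx0.70$ as $k\to\infty$. With suitable references, the efficiency therefore has a lower bound tending to this number, over all exchangeable densities in $\mathcal F$.

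### 3.2 Explicit Reference Distributions

For sign and spherical symmetry the supremum in Theorem 3.1 is attained. Let $\kappa(s)=(3s-s^3)/2$.

**Theorem 3.3 (Optimal references).** *The following hold for raw signs, every $f\in\mathcal F$ and every $\xi\ne0$.*

1. *(Sign symmetry) Let the coordinates of $H$ be i.i.d. with density $(1+\kappa)/2$ on $(-1,1)$. The test based on $\|T_n\|_F^2$ has Pitman efficiency at least $1/3$.*
2. *(Spherical symmetry) Fix a unit vector $w$. Let $H=R\Theta$, where $R^p$ is uniform on $(0,1)$ and, given $R$, $\Theta$ has the von Mises–Fisher law with mean vector $\kappa(R)w$. The test based on $p\|T_nw\|^2$ has Pitman efficiency at least $p/(p+2)$.*

*Neither constant can be increased by another admissible reference.*

The proof is in Appendix A.6. Part 1 keeps the statistic, the null distribution and the constant of Huang and Sen's Theorem 3.8, and drops its mode condition within $\mathcal F$.

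**Remark 3.1 (The price of the guarantee).** These references are optimal in the worst case, not at each density. For $p=1$ and normal data, part 1 has efficiency $\big(12\int\Phi(1-\Phi)\phi^2\big)^2\approx0.44$, against $2/\pi$ for the classical sign test. Its validity also rests on symmetry, whereas the classical test needs only a zero median.

### 3.3 Efficiency in Every Direction

For reducible groups, a positive average can hide directions with no power. The next theorem (see Appendix A.7) determines when these can be avoided.

**Theorem 3.4 (Spanning orbits).**

1. *Suppose no orbit spans $\mathbb R^p$, and let $f\in\mathcal F$. Every sign rule has singular Fisher information. For every admissible $\nu$ there is $\xi\neq0$ such that no test based on the OT signs has asymptotic power above its level at $\theta=\xi/\sqrt n$.*
2. *Suppose some orbit spans $\mathbb R^p$. There are $w$ with $C_w=I/p$ and an admissible $\nu$ whose standardized signs satisfy $e_w(\nu,f,\xi)\ge1/(4p^2)$ for all $f\in\mathcal F$ and $\xi\ne0$.*

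Central symmetry with $p\ge2$ falls under part 1. We do not claim that the constant in part 2 is sharp.

## Appendix A: Proofs

### A.1 Proof of Propositions 2.1 and 2.2

Under $\theta=0$, the law of $(X_i,S_i)_i$ is unchanged when each pair is multiplied on the left by its own $Q_i\in\mathcal G$. This operation fixes $S_i^\top X_i$. Taking the $Q_i$ independent and uniform proves the first claim of Proposition 2.1. For OT signs, the same argument shows that the signs are independent of the ranks.

The location model is differentiable in quadratic mean because $\sqrt f\in H^1$. This property passes to any randomized statistic, whose score is the conditional expectation of the original score (Le Cam and Yang, 1988). The score of the signs is therefore
$$\sum_iS_i\,\mathbb E\rho_f(S_i^\top X_i)=\sum_iS_iv_n(f).$$
Its covariance matrix is $nC_{v_n(f)}$.

For Proposition 2.2, substitute $y=Qh$ in $dQ\,\nu(dh)$. Since $\lambda$ and $\Lambda$ are invariant, the joint law of $(S,Y)$ is
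$$\exp\{\tau(y)^\top Qw-\Lambda(\tau(y))\}\,dQ\,\lambda(dy).$$
For each $y$, the exponential is a probability density in $Q$ under which $Qw$ has mean $\nabla\Lambda(\tau(y))$. All claims follow. ∎

### A.2 Proof of Theorem 2.1

Uniqueness of $\nabla\varphi$ gives $\nabla\varphi(Qy)=Q\nabla\varphi(y)$ for $\lambda$-a.e. $y$. Hence $(QS,QX)\overset d=(S,X)$, and $S^\top X$ is independent of $S$ as in A.1. Thus $\mathbb E[\rho_f(X)\mid S]=Sv$ and $M_w=\mathbb E[Sw\rho_f(X)^\top]$. Conditioning on $Y$ gives (2.3).

Work under $\theta=0$. Put $Z_i=S_i^\top\rho_f(X_i)$, and let $\bar Z$ be their mean.

**Step 1: $\bar Z\to v$ in probability.** The pairs $(A_nX_i,S_iR_i)$ are cyclically monotone, because permuting the vectors $S_iR_i$ gives another candidate in (2.1). Since $A_n\to A$ a.s., the empirical law of the $A_nX_i$ converges to the law of $AX_1$. The signs are i.i.d. uniform given the ranks, so the empirical law of $(S_i,S_iR_i)$ converges in probability to the law of $(S,Y)$.

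Apply Lemma B.1 along a.s. convergent subsequences. For bounded continuous $g$ it gives $n^{-1}\sum_iS_i^\top g(X_i)\to\mathbb E[S^\top g(X)]$ in probability. Replacing $g$ by $\rho_f$ changes either side by at most $\|g-\rho_f\|_{L^1(f)}$ in mean, and this can be made arbitrarily small.

**Step 2: the likelihood ratio of the data.** Let $\mathcal I$ be the Fisher information of $f$. By local asymptotic normality (van der Vaart, 1998, Theorem 7.2) and Step 1, the likelihood ratio satisfies
$$\log\mathcal L_n=\xi^\top T_nv+D_n-\tfrac12\xi^\top\mathcal I\xi+o_P(1),\qquad D_n=\frac1{\sqrt n}\sum_i(b_i-\bar b)^\top(Z_i-\bar Z),$$
where $b_i=S_i^\top\xi$.

Given the signs and the unordered $Z_i$, the order of the $Z_i$ is uniform. So $D_n$ is a permutation statistic for the doubly centered array $a_{ij}=n^{-1/2}(b_i-\bar b)^\top(Z_j-\bar Z)$. Its conditional variance is $\frac n{n-1}$ times the trace of the product of the empirical covariance matrices of $(b_i)$ and $(Z_i)$. The first matrix tends to $C_\xi$, and $Z_i^\top C_\xi Z_i=\rho_f(X_i)^\top C_\xi\rho_f(X_i)$. The variance therefore tends in probability to
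$$\sigma^2=\operatorname{tr}(C_\xi\mathcal I)-v^\top C_\xi v=\xi^\top(\mathcal I-C_v)\xi .$$

Since $\rho_f\in L^2(f)$, we have $\max|a_{ij}|\to0$ in probability. By Bolthausen (1984), the Kolmogorov distance of the standardized permutation statistic from $N(0,1)$ is at most a constant times $\max|a_{ij}|$ divided by the standard deviation. Hence the law of $D_n$ given the signs tends in probability to $N(0,\sigma^2)$. If $\sigma=0$, this follows from Chebyshev's inequality.

**Step 3: conditioning on the signs.** Let $\mathcal L_n'=\mathbb E[\mathcal L_n\mid S_1,\dots,S_n]$. We have $\mathcal L_n/\Gamma_n=\exp(D_n-\sigma^2/2+o_P(1))$. Thus
$$\mathcal L_n'\ge\Gamma_n\,\mathbb E[\min(\mathcal L_n/\Gamma_n,K)\mid S_1,\dots,S_n]=\Gamma_n(c_K+o_P(1)),$$
where $c_K\to1$ as $K\to\infty$. So $(\Gamma_n-\mathcal L_n')_+\to0$ in probability.

By Hoeffding's lemma, $\Gamma_n$ is bounded in $L^2$. The central limit theorem then gives $\mathbb E\Gamma_n\to1$. As $\mathbb E\mathcal L_n'\le1$, it follows that $\mathbb E|\mathcal L_n'-\Gamma_n|\to0$, and that the singular part of the alternative has vanishing mass. The limit of $T_nw$ follows from Le Cam's third lemma. ∎

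### A.3 Proof of Theorem 3.1, Part 1

The functional $\mathrm{TV}_w$ is convex and translation invariant, so convolution does not increase it. Rescaling slightly and adding Gaussian noise therefore shows that $t(w)$ is also the infimum over smooth positive members of $\mathcal F_1$.

Put $b=\sqrt{p(\omega(\mathcal G)+\varepsilon)}$. For fixed $f$, the map $w\mapsto\mathrm{TV}_w(f)$ is continuous and $\mathcal G$-invariant. By compactness, there are smooth positive $f_1,\dots,f_m\in\mathcal F_1$ with $\min_j\mathrm{TV}_w(f_j)<b$ for every unit $w$. Let $\mathcal K$ be their convex hull. Let $f_w$ be the mixture with weights proportional to $(b-\mathrm{TV}_w(f_j))_+$. These weights are continuous and invariant in $w$, and $\mathrm{TV}_w(f_w)<b$.

The map $f\mapsto v(f)$ is continuous on $\mathcal K$. Indeed, the law of $(X,S)$ is weakly continuous in the weights by Lemma B.1. The score is jointly continuous in the weights and in $x$. Its second moment is bounded on $\mathcal K$, by convexity of Fisher information, which gives uniform integrability.

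Lemma B.3 now provides a unit $w$ with $v(f_w)=\|v(f_w)\|w$. For this $w$,
$$\|v(f_w)\|=w^\top v(f_w)=\mathbb E[(Sw)^\top\rho_{f_w}(X)]\le\mathrm{TV}_w(f_w)<b .$$
The first claim follows from (3.1).

For an arbitrary sign rule,
$$v_n(f)=-\int\mathbb E[S_1^\top\mid x_1,\dots,x_n]\,\nabla f(x_1)\prod_{i\ge2}f(x_i)\,dx$$
is a polynomial in the weights. The same argument applies to $v_n$. ∎

### A.4 Proof of Theorem 3.1, Part 2

Fix $w$. By (2.3) and (3.1), it suffices to find references for which $\inf_{f\in\mathcal F_1}\mathbb E[J(Y)^\top\rho_f(X)]\ge t(w)-o(1)$.

We have $0\le\Lambda\le s_w$, $\|\nabla\Lambda\|\le1$ and $0\preceq\nabla^2\Lambda\preceq I$. Also $\nabla^2\Lambda$ is Lipschitz, since $Sw$ is bounded. For every $\eta\in(0,1)$ there is $c_\eta$ with
$$\Lambda\ge(1-\eta)s_w-c_\eta. \tag{A.1}$$
To see this, note that both functions depend only on the projection of $y$ onto the span of $\mathcal Gw$. On that span $s_w(y)\ge c\|y\|$ for some $c>0$, because $\mathbb ESw=0$. The event that $Sw$ lies within $c\eta$ of a maximizer of $y^\top Qw$ has a positive probability that does not depend on $y$. Restricting the expectation to this event gives (A.1).

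**Step 1: a Lagrange multiplier.** The function
$$V\mapsto\inf\{\mathrm{TV}_w(f):f\in\mathcal F,\ \Sigma_f\preceq V\}$$
is finite, convex and nonincreasing on positive definite matrices. Its value at $I$ is $t(w)$, as one sees by convolving with $N(0,I-\Sigma_f)$. It has a subgradient $-B_0/2$ at $I$, with $B_0\succeq0$. Therefore
$$\alpha:=\inf_{f\in\mathcal F}\Big\{\mathrm{TV}_w(f)+\tfrac12\operatorname{tr}(B_0\Sigma_f)\Big\}=t(w)+\tfrac12\operatorname{tr}B_0. \tag{A.2}$$
Averaging $B_0$ over $\mathcal G$ preserves (A.2), so we may assume that it commutes with $\mathcal G$.

**Step 2: a regularized problem.** For $\gamma>0$ let
$$L_0(y)=\gamma\Lambda(y/\gamma),\qquad L(y)=L_0(y)+\tfrac\gamma2\|y\|^2,\qquad B=B_0+\gamma I,$$
$$\mathcal E(f)=\int\Big\{L(\rho_f(x))+\tfrac12x^\top Bx\Big\}f(x)\,dx .$$
Minimize $\mathcal E$ over all densities with finite second moments and $\sqrt f\in H^1$.

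Along a minimizing sequence, $\sqrt f$ is bounded in $H^1$ and the second moments are bounded. A subsequence converges strongly in $L^2$ and weakly in $H^1$, so $(f,\nabla f)$ converges weakly in $L^1$. The integrand is nonnegative, convex and lower semicontinuous in $(f,\nabla f)$. Hence a minimizer $f_\gamma$ exists. By convexity we may average it over $\mathcal G$, so that $f_\gamma\in\mathcal F$.

Let $i_\gamma=\int\|\rho_{f_\gamma}\|^2f_\gamma$. Since $L_0\le s_w$, we have $\limsup_{\gamma\to0}\mathcal E(f_\gamma)\le\alpha$. By (A.1), $\mathcal E(f_\gamma)\ge(1-\eta)\alpha-\gamma c_\eta+\gamma i_\gamma/2$. Consequently
$$\mathcal E(f_\gamma)\to\alpha\quad\text{and}\quad\gamma i_\gamma\to0\qquad\text{as }\gamma\to0. \tag{A.3}$$

**Step 3: $f_\gamma$ is smooth and positive.** In terms of $g$ with $f=g^2$,
$$\mathcal E=\int2\gamma\|\nabla g\|^2+\Psi(g,\nabla g)+\tfrac12x^\top Bx\,g^2,$$
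where $\Psi(s,z)=s^2L_0(-2z/s)$ and $\Psi(0,z)=0$. The function $\Psi$ is continuous and homogeneous of degree two. For $s\ne0$ it is smooth, with $\|\Psi_z\|\le2|s|$ and $|\Psi_s|\le6\|z\|$. Moreover $\nabla g=0$ a.e. on $\{g=0\}$.

Dominated convergence therefore justifies the first variation at $g=\sqrt{f_\gamma}$. It gives the weak equation
$$\operatorname{div}(4\gamma\nabla g+\beta_1g)=\beta_2^\top\nabla g+(x^\top Bx-2c)g,$$
where $c=\mathcal E(f_\gamma)$ and the vector fields $\beta_1,\beta_2$ are bounded and measurable. Nonnegative weak solutions of such equations are locally Hölder continuous and satisfy Harnack's inequality (Gilbarg and Trudinger, 2001, Theorems 8.20 and 8.22). Thus $g$ is continuous and positive.

Put $u=-\log f_\gamma$ and $a=\nabla L(\nabla u)$. Multiplicative variations of $f_\gamma$ give, weakly,
$$\operatorname{div}a=a^\top\nabla u-L(\nabla u)-\tfrac12x^\top Bx+c. \tag{A.4}$$
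Here $L$ is smooth and $\gamma I\preceq\nabla^2L\preceq(\gamma+\gamma^{-1})I$. The right side grows at most quadratically in $\nabla u$, and its derivative in $\nabla u$ grows at most linearly. Locally bounded $H^1_{\rm loc}$ solutions of uniformly elliptic equations with these growth conditions are smooth (Ladyzhenskaya and Ural'tseva, 1968, Chapter 4). So $u$ is smooth.

**Step 4: an integration by parts identity.** Let $X_0\sim f_\gamma$, and put
$$Y_0=\nabla u(X_0),\qquad U=\nabla^2u(X_0),\qquad K=\nabla^2L(Y_0).$$
Then $\nabla a(X_0)=KU$. Differentiating (A.4) in $x_j$ gives $\operatorname{div}(f_\gamma\,\partial_ja)=-(Bx)_jf_\gamma$. Hence, for smooth compactly supported vector fields $\zeta$,
$$\mathbb E\operatorname{tr}(KU\,\nabla\zeta(X_0))=\mathbb E[(BX_0)^\top\zeta(X_0)]. \tag{A.5}$$

Take $\zeta=\vartheta^2\nabla u$, where $\vartheta$ is a cutoff with $0\le\vartheta\le1$ and $\|\nabla\vartheta\|\le1$. The quantity $q=\mathbb E[\vartheta(X_0)^2\|U\|_F^2]$ then satisfies $\gamma q\le C_\gamma(1+\sqrt q)$, with $C_\gamma$ independent of $\vartheta$. Thus $U$ is square integrable. Using cutoffs again, (A.5) extends to all smooth $\zeta$ with $\zeta,\nabla\zeta\in L^2(f_\gamma)$.

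Let $m=\mathbb E[X_0^\top BX_0]$. Taking $\zeta(x)=x$ and integrating by parts, we obtain
$$m=\mathbb E\operatorname{tr}(KU)=\mathbb E[\nabla L(Y_0)^\top Y_0]\ge\mathbb EL(Y_0),\qquad\mathbb E\operatorname{tr}U=i_\gamma. \tag{A.6}$$
The inequality uses convexity and $L(0)=0$. In particular $\frac32m\ge\mathcal E(f_\gamma)$.

**Step 5: the reference distribution.** Let $W$ be uniform on $\mathbb B$ and independent of $X_0$. Let $\lambda$ be the law of $Y=Y_0+\delta W$. It is symmetric and has a density. Proposition 2.2 with $\tau(y)=y/\gamma$ gives an admissible $\nu$ with $J=\nabla L_0$.

The matrix $D=\nabla^2L_0$ is Lipschitz, and $K=D(Y_0)+\gamma I$. For sufficiently small $\delta$, (A.6) therefore gives
$$D(Y)\preceq K,\qquad\mathbb E\operatorname{tr}(D(Y)U)\ge m-\gamma i_\gamma-\gamma .$$
Let $\chi$ be smooth and convex, with bounded gradient and Hessian. Apply (A.5), conditionally on $W$, to $\zeta=\nabla\chi(\nabla u+\delta W)$. This yields
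$$\mathbb E\operatorname{tr}(UD(Y)U\nabla^2\chi(Y))\le\mathbb E\operatorname{tr}(UKU\nabla^2\chi(Y))=\mathbb E[(BX_0)^\top\nabla\chi(Y)].$$
So Lemma B.2 applies with $N=BX_0$.

For $f\in\mathcal F_1$ we have $\mathbb E[X_0^\top BX]\le(m+\operatorname{tr}B)/2$. Hence
$$\operatorname{tr}M_w\ge\tfrac32m-\tfrac12\operatorname{tr}B-2\gamma i_\gamma-2\gamma\ \ge\ \mathcal E(f_\gamma)-\tfrac12\operatorname{tr}B-2\gamma i_\gamma-2\gamma .$$
The right side does not depend on $f$. By (A.2) and (A.3), it tends to $t(w)$ as $\gamma\to0$. ∎

### A.5 Proof of Theorem 3.2

Let $K$ be an invariant convex body whose uniform law has covariance $\sigma^2I$. Rescaling this law and adding vanishing Gaussian noise gives
$$t(w)\le\frac\sigma{\operatorname{vol}K}\int_{\partial K}s_w(\mathbf n), \tag{A.7}$$
where $\mathbf n$ is the outer normal.

*Part 1.* For the upper bound take $K=\mathbb B$, for which $\sigma^2=1/(p+2)$, and use $s_w(\mathbf n)\le1$.

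For the lower bound we use Wulff's inequality: a set $E$ of finite volume and perimeter satisfies
$$\int_{\partial^*E}s_w(\mathbf n)\ge p\,(\operatorname{vol}P_w)^{1/p}(\operatorname{vol}E)^{1-1/p}$$
(see Figalli, Maggi and Pratelli, 2010). For $f\in\mathcal F_1$, let $V(s)=\operatorname{vol}\{f>s\}$, and let $R(s)$ be the radius of a ball of this volume. Then $\int_0^\infty V=1$, and the coarea formula gives $\mathrm{TV}_w(f)\ge p\,r_w\int V/R$.

Centered balls minimize the second moment at fixed volume, so $p=\int\|x\|^2f\ge\frac p{p+2}\int VR^2$. Jensen's inequality now gives $\int V/R\ge(p+2)^{-1/2}$.

*Part 2.* The lower bound follows from part 1. By irreducibility, $P_w$ is a convex body with scalar covariance $\sigma^2I$. The divergence theorem gives $\int_{\partial P_w}s_w(\mathbf n)=p\operatorname{vol}P_w$, so (A.7) yields $t(w)^2/p\le p\sigma^2$.

Klartag and Lehec (2024, Theorem 1.2) proved that $(\det\operatorname{Cov}K)^{1/p}\le C_0(\operatorname{vol}K)^{2/p}$ for every convex body $K$, with $C_0$ universal. Since $p(\operatorname{vol}\mathbb B)^{2/p}\le2\pi e$, we obtain $t(w)^2/p\le2\pi eC_0r_w^2$.

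*Part 3.* The spherical case follows from part 1, as $r_w=1$. A univariate density with variance one has supremum at least $12^{-1/2}$. Passing to a marginal therefore gives $\int|z^\top\nabla f|\ge3^{-1/2}$ for every $f\in\mathcal F_1$ and unit vector $z$.

Under central symmetry $s_w(y)=|w^\top y|$, and under sign symmetry $s_w(y)=\sum_k|w_ky_k|$. Thus $t(w)\ge3^{-1/2}$ and $t(w)\ge3^{-1/2}\|w\|_1$ respectively. Suitably oriented cubes in (A.7) give equality. Maximizing over $w$ gives the stated values.

*Part 4.* For $Z\sim N(0,I)$ we have $t(w)\le\mathbb Es_w(Z)\le\sqrt{2\log|\mathcal G|}$.

For signed permutations, let $Z_1^*\ge\dots\ge Z_p^*$ be the ordered values of $|Z_j|$. Put
$$z_j=\mathbb EZ_j^*+2\sqrt{\log p}\,(\sqrt j-\sqrt{j-1}).$$
Then $z$ is decreasing and $\|z\|\le\sqrt p+O(\log p)$. By the standard description of weak majorization, $Z\in P_z$ if $\sum_{j\le k}Z_j^*\le\sum_{j\le k}z_j$ for all $k$. The left side is a $\sqrt k$-Lipschitz function of $Z$. Gaussian concentration and a union bound give $\mathbb P(Z\in P_z)\ge1-1/p$.

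Hence $P_z$ has at least the volume of the centered ball of Gaussian measure $1/2$, whose radius is $(1+o(1))\sqrt p$. So $r(\mathcal G)\to1$, and part 1 applies. ∎

### A.6 Proof of Theorem 3.3

Extend $\kappa$ by $\pm1$ outside $[-1,1]$. It is then bounded, nondecreasing and $C^1$.

*Part 1.* Here $Y$ is uniform on $(-1,1)^p$ and $\mathbb E[S_{kk}\mid Y]=\kappa(Y_k)$. Hence $v_k=\mathbb E[\kappa(Y_k)\rho_f(X)_k]$. Write $\Sigma_f=\operatorname{diag}(\sigma_k^2)$.

Since $\kappa'(\pm1)=0$, integration by parts gives $\mathbb E[\kappa'(Y_k)\partial_k^2\chi(Y)]=3\,\mathbb E[Y_k\partial_k\chi(Y)]$. Apply Lemma B.2 to the field $\kappa(y_k)\mathbf e_k$, with $U=I$ and $N=3Y_k\mathbf e_k$. We have $\mathbb E\kappa'(Y_k)=1$ and $\mathbb E[N^\top X]\le\sqrt3\,\sigma_k$, so $v_k\ge1/(\sqrt3\,\sigma_k)$. The noncentrality parameter is therefore $\sum_kv_k^2\xi_k^2\ge\frac13\xi^\top\Sigma_f^{-1}\xi$.

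*Part 2.* This is the reference of Proposition 2.2 with $\lambda$ uniform on $\mathbb B$ and $J(y)=\kappa(\|y\|)y/\|y\|$. On $\mathbb B$,
$$D(y)=\nabla J(y)=\tfrac12(3-\|y\|^2)I-yy^\top\succeq0 .$$
We have $\operatorname{div}D=-(p+2)y$, and $D(y)y=0$ on the boundary. So Lemma B.2 applies with $U=I$ and $N=(p+2)Y$.

By scaling we may assume $f\in\mathcal F_1$. Since $\mathbb E\|Y\|^2=p/(p+2)$, we get $\mathbb E\operatorname{tr}D(Y)=p$ and $\mathbb E[N^\top X]\le p\sqrt{p+2}$. Thus $\operatorname{tr}M_w\ge p/\sqrt{p+2}$, and (3.1) gives the claim.

Sharpness in both parts follows from Theorems 3.1 and 3.2. ∎

### A.7 Proof of Theorem 3.4

If no orbit spans, every $C_v$ is singular. Choose $\xi\neq0$ in its kernel. Then $\xi^\top Qv=0$ for all $Q\in\mathcal G$, so $\Gamma_n=1$. Part 1 follows from Proposition 2.1 and Theorem 2.1.

If the orbit of $w_0$ spans, let $w=(pC_{w_0})^{-1/2}w_0$, so that $C_w=I/p$. The map $\nabla\Lambda$ is then an equivariant diffeomorphism onto the interior of $P_w$ (Barndorff-Nielsen, 1978, Theorem 9.2). Proposition 2.2 gives a reference with $Y$ uniform on $P_w$ and $J(Y)=Y$.

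Fix $f\in\mathcal F_1$ and a unit vector $z$. On the chord of $P_w$ through $Y$ parallel to $z$, the coordinate $s=z^\top Y$ is conditionally uniform on an interval $[a,b]$, of length $\ell$. Put
$$U=\sqrt{\frac{(b-s)(s-a)}{2\ell}}\;I,\qquad N=\frac{s-(a+b)/2}{\ell}\,z .$$
Consider the field $(z^\top y)z$, smoothly and monotonically truncated for $|z^\top y|>1$. Integration by parts along chords verifies the hypothesis of Lemma B.2 for it. Also $\mathbb E[z^\top Uz]=\frac\pi8\mathbb E\sqrt{\ell/2}$ and $\mathbb E[N^\top X]\le12^{-1/2}$. Hence
$$z^\top M_wz\ge\frac{\pi^2\sqrt{12}}{128}\big(\mathbb E\sqrt\ell\big)^2\ge\frac1{4\,\mathbb E[1/\ell]}.$$

Now $\mathbb E[1/\ell]$ is the volume of the projection of $P_w$ onto $z^\perp$, divided by $\operatorname{vol}P_w$. Chord length is concave on this projection, so the ratio is at most $p/\max\ell$.

Every unit projection of $Sw$ has variance $1/p$, so every width of $P_w$ is at least $2/\sqrt p$. Thus $P_w-P_w$ contains the ball of that radius, and $\max\ell\ge2/\sqrt p$. It follows that $z^\top M_wz\ge\frac12p^{-3/2}$. Therefore $e_w(\nu,f,z)=p\|M_wz\|^2\ge1/(4p^2)$. ∎

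## Appendix B: Some Auxiliary Results

We use the following facts from McCann (1995). If $\lambda$ has a density, then $\lambda$ and any law $\mu$ have exactly one coupling with cyclically monotone support. It is induced by the $\lambda$-a.e. unique gradient $\nabla\varphi$ of a convex function pushing $\lambda$ to $\mu$. If $\mu$ also has a density, the gradient of the Legendre transform $\varphi^*$ is an a.e. inverse. Cyclical monotonicity of the support is preserved under weak limits.

**Lemma B.1 (Stability).** *Let $\nu$ be admissible. Suppose that $(X_k,Y_k)$ has cyclically monotone support, that $X_k\overset d\to\mu$, and that $(S_k,Y_k)\overset d\to(S,Y)$. Then $(X_k,S_k,Y_k)\overset d\to(\nabla\varphi(Y),S,Y)$.*

*Proof.* The laws are tight. In any limit, the first and third coordinates form a cyclically monotone coupling of $\mu$ and $\lambda$. The first is therefore $\nabla\varphi$ of the third, which identifies the limit. ∎

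**Lemma B.2 (A transport inequality).** *Let $Y$ have a density, and let $X=\nabla\varphi(Y)\sim f\in\mathcal F$ with $\varphi$ convex. Let $J$ be a bounded $C^1$ vector field whose derivative $D$ is bounded, symmetric and positive semidefinite. Let $U$ be a random symmetric matrix and $N$ a random vector, both square integrable. Suppose that*
$$\mathbb E\operatorname{tr}(UD(Y)U\nabla^2\chi(Y))\le\mathbb E[N^\top\nabla\chi(Y)]$$
*for every smooth convex $\chi$ with bounded gradient and Hessian. Then*
$$\mathbb E[J(Y)^\top\rho_f(X)]\ge2\,\mathbb E\operatorname{tr}(D(Y)U)-\mathbb E[N^\top X].$$
*The left side is also at least $(\mathbb E\operatorname{tr}(D(Y)U))^2/c$ for every positive $c\ge\mathbb E[N^\top X]$.*

*Proof.* For large $k$, let $\varphi_k(y)=\inf_z\{\varphi(z)+k\|y-z\|\}$, and let $\varphi_{k,\delta}$ be its mollification. This function is smooth and convex, with bounded gradient and Hessian. As $\delta\to0$, these converge a.e. to the gradient and the Alexandrov Hessian of $\varphi_k$. Near any interior point of the domain of $\varphi$, we have $\varphi_k=\varphi$ for large $k$. Also $\|\nabla\varphi_k\|\le\|\nabla\varphi\|$ a.e. on that interior.

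Apply the hypothesis to $\varphi_{k,\delta}$, then let $\delta\to0$ and $k\to\infty$. With $\Phi=\nabla^2\varphi(Y)$, Fatou's lemma and dominated convergence give
$$\mathbb E\operatorname{tr}(UD(Y)U\Phi)\le\mathbb E[N^\top X]. \tag{B.1}$$

Approximate $\psi=\varphi^*$ in the same way. Since $f\in W^{1,1}$, integration by parts gives
$$\mathbb E[J(\nabla\psi_{k,\delta}(X))^\top\rho_f(X)]=\mathbb E\operatorname{tr}\big(D(\nabla\psi_{k,\delta}(X))\,\nabla^2\psi_{k,\delta}(X)\big).$$
The integrand on the right is nonnegative, so the same limits give
$$\mathbb E[J(Y)^\top\rho_f(X)]\ge\mathbb E\operatorname{tr}(D(Y)\nabla^2\psi(X)). \tag{B.2}$$

Both Alexandrov Hessians exist a.s., because $X$ and $Y$ have densities. They are derivatives of mutually inverse subdifferentials, so $\nabla^2\psi(X)=\Phi^{-1}$. Expanding $(\Phi^{-1}-U)\Phi(\Phi^{-1}-U)\succeq0$ gives $\Phi^{-1}\succeq2U-U\Phi U$. Together with (B.1) and (B.2), this proves the first claim. For the second, replace $(U,N)$ by $(sU,s^2N)$ and optimize over $s$. ∎

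The last lemma is a classical degree argument, included for completeness.

**Lemma B.3 (A fixed point).** *Let $F$ be a continuous map from the unit sphere to $\mathbb R^p$ with $F(Qw)=F(w)$ for all $Q\in\mathcal G$. Then $F(w)=\|F(w)\|w$ for some $w$.*

*Proof.* For $p=1$ the map is constant and the claim is clear. Let $p\ge2$ and suppose the claim fails. Then $F/\|F\|$ has no fixed point, so it is homotopic to the antipodal map and has degree $\pm1$. After uniform approximation and averaging over $\mathcal G$, we may assume that it is smooth.

The nontrivial compact Lie group $\mathcal G$ contains an element $Q$ of prime order $q$. Its fixed points form a lower-dimensional sphere, possibly empty, whose image has measure zero. Choose a regular value outside this image. Its preimage splits into $Q$-orbits of size $q$.

If $q=2$, the degree is even. If $q$ is odd, then $\det Q=1$, so the local degrees agree along each orbit. In both cases $q$ divides the degree, a contradiction. ∎
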